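# Least-change secant methods when the Jacobian is structured only at the solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the affine structures for which the local convergence theory of Dennis and Walker [SIAM J. Numer. Anal., 18 (1981), pp. 949–987] holds with the usual secant equation, when the Jacobian is assumed to have the structure only at the solution. The theory holds exactly when the parallel subspace $\mathcal S$ is such that $\dim\mathcal Ss$ is the same for all $s\ne0$. Toeplitz and Hankel matrices meet this condition; sparse matrices do not. For sparse methods, failure is not confined to exceptional starting points. We construct a strongly convex $C^\infty$ function of two variables, with Hessian diagonal to infinite order at the minimizer, for which no infinite run of the diagonal secant method converges to the minimizer, whatever the initial point and diagonal matrix. We also construct a polynomial bijection of $\mathbb R^{43}$ on which Schubert's method, started with the Jacobian at the root, breaks down from almost every point. Finally, we find the sharp exponent for a penalty term that restores local superlinear convergence for every structure.

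## 1. Introduction

We consider the solution of

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n,\tag{1.1}$$

by iterations of the form

$$x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=F(x_{k+1})-F(x_k).\tag{1.2}$$

The matrices $B_k$ lie in an affine subspace $\mathcal A\subseteq\mathbb R^{n\times n}$ with parallel subspace $\mathcal S$. An inner-product norm $\|\cdot\|$ on matrices is fixed, and $|\cdot|$ denotes the Euclidean norm and its operator norm. Among the elements of $\mathcal A$ closest to $\{M:Ms_k=y_k\}$, the *least-change secant update* $B_{k+1}$ is the one closest to $B_k$ [3].

Arithmetic is exact throughout. A run *terminates* at step $k$ if $F(x_k)=0$. It *breaks down* at step $k$ if $F(x_k)\neq0$ and $B_k$ is singular. It is *infinite* if neither event ever occurs.

*The standard hypothesis.* The map $F$ is differentiable in an open convex neighborhood $\Omega$ of a root $x_*$, the matrix $J=F'(x_*)$ is nonsingular, and $|F'(x)-J|\le\gamma|x-x_*|^p$ in $\Omega$ for some $\gamma\ge0$ and $p\in(0,1]$.

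For $x,x_+\in\Omega$, put $s=x_+-x$, $y=F(x_+)-F(x)$ and $\sigma=\max\{|x-x_*|,|x_+-x_*|\}$. The standard hypothesis gives

$$|y-Js|\le\gamma\sigma^p|s|.\tag{1.3}$$

When $J\in\mathcal A$, the conclusion of the convergence theorems of Dennis and Walker [4, Thms. 3.1 and 3.3] is the following.

*Property* (L). For each $r\in(0,1)$, every run with $x_0$ close enough to $x_*$ and $B_0\in\mathcal A$ close enough to $J$ avoids breakdown, satisfies $|x_{k+1}-x_*|\le r|x_k-x_*|$, and terminates or converges q-superlinearly.

A distinctive feature of [4] is that it relates $\mathcal A$ to the Jacobian at the single point $x_*$. This generality is natural. For instance, if sparse equations are multiplied by scale factors depending on $x$, their Jacobian stays sparse at the root but usually not elsewhere.

Dennis and Walker observe that (1.3) yields (L) if a certain operator, built from projections, is bounded uniformly in $s$. They verify the bound for the space of all matrices and for the symmetric matrices, and leave the general case undecided. Their Theorem 3.5 asserts local superlinear convergence of Schubert's method [12] and of the sparse symmetric method of Marwil and Toint [15]. As printed, it assumes sparsity only at $x_*$, and its proof appeals to (1.3).

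In §2 we show that the uniform bound is necessary as well as sufficient for (L) to hold for all $F$ with $F'(x_*)=J\in\mathcal A$. It is equivalent to a constant rank condition on $\mathcal S$. For every sparsity pattern that contains the diagonal and is not full, the condition fails, and so does the printed statement of [4, Thm. 3.5].¹ Theorems 3.1 and 3.3 of [4] are unaffected, as is the usual theory in which $F'(x)\in\mathcal A$ throughout $\Omega$ (see [9] and [4, (3.12)]).

The starting points used in §2 are special, so one might hope to rescue the sparse theorem for almost every starting point. Our main examples rule this out. In §3 we give a smooth convex problem in the plane on which no infinite run converges to the solution. For Schubert's method, failure from almost every nearby point extends to all patterns with a full diagonal and a symmetric pair of zeros. In §4 we give a polynomial system on which Schubert's method with $B_0=J$ breaks down from almost every point of the whole space. In §5 we show how much the secant equation must be relaxed, within a natural family of penalized updates, to recover (L) for every $\mathcal A$.

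It is well known that sparse updates are sensitive to errors in $y$ when some components of $s$ are small. The closest earlier work is that of Dennis and Walker [5], who identify perturbations of the secant equation under which Schubert's method remains locally q-linearly convergent. Martínez [8] gives general sufficient conditions for convergence, and Steihaug [13] bounds the eigenvalues of the linear system defining the sparse symmetric update. Li and Yuan [7] determine the minimax error in estimating the diagonal of a nondiagonal Hessian from one secant pair; it is infinite for sufficiently unbalanced steps. These results give sufficient conditions or concern one update. The examples below concern the steps that the method itself generates, on problems where the structure is exact at the solution.

¹ An erratum to [4] appeared in 1982. We have not been able to consult it, and we claim no priority for the observation that the printed hypothesis is too weak.

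## 2. Structures of constant rank

For $s\ne0$ and $b\in\mathbb R^n$, let

$$|b|_s=\min\{\|M\|:M\in\mathbb R^{n\times n},\ Ms=b\}.$$

This is an inner-product norm that depends continuously on $s$. The distance from $B$ to $\{M:Ms=y\}$ is $|Bs-y|_s$.

Define $L_s:\mathcal S\to\mathbb R^n$ by $L_sM=Ms$, and let $T_s$ be its Moore–Penrose inverse with respect to $\|\cdot\|$ and $|\cdot|_s$. Then $T_{\lambda s}=T_s/\lambda$, and the update of $B\in\mathcal A$ is $B+T_s(y-Bs)$. Along a run,

$$B_{k+1}=B_k+T_{s_k}F(x_{k+1}).\tag{2.1}$$

By [4, (2.11)], the operator $(I-P_{\mathcal S}P_{\mathcal N(s)})^{-1}P_{\mathcal S}P^\perp_{\mathcal N(s)}$ of Dennis and Walker is $M\mapsto T_s(Ms)$. Their uniform bound is therefore condition (b) below. We use their Theorems 3.1 and 3.3 and Lemma 3.2 in the following form: *under the standard hypothesis with $J\in\mathcal A$, property* (L) *holds if, for some $\alpha$,*

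$$\|T_s(y-Js)\|\le\alpha\sigma^p\quad\text{for all distinct }x,x_+\in\Omega.\tag{2.2}$$

**THEOREM 2.1.** *Let $J\in\mathcal A$ be nonsingular, and let $m\ge2$ be an integer. The following are equivalent.*

(a) *The dimension of $\mathcal Ss=\{Ms:M\in\mathcal S\}$ is the same for all $s\neq0$.*

(b) $\sup_{|s|=1}\|T_s\|<\infty$.

(c) *Property* (L) *holds for every $F$ satisfying the standard hypothesis with $F'(x_*)=J$.*

(d) *Property* (L) *holds at $x_*=0$ for every map*

$$F(x)=J\big(x-\ell(x)^mv\big),\qquad v\in\mathbb R^n,\quad \ell\text{ a linear functional}.\tag{2.3}$$

*If these conditions fail, then for some map* (2.3)*, with $B_0=J$, the matrix $B_1$ is unbounded as $x_0\to0$.*

*Proof.* The Moore–Penrose inverse is continuous on matrices of fixed rank [14]. Taking coordinates that are orthonormal for $|\cdot|_s$ and continuous in $s$, we see from compactness of the sphere that (a) implies (b). Conditions (b) and (1.3) give (2.2), and hence (c). Clearly (c) implies (d).

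Suppose that (a) fails. Choose nonzero $d,d'$ such that $N=\dim\mathcal Sd'$ is maximal and $\dim\mathcal Sd<N$. Some minor of order $N$ of $L_{d+\eta d'}$ is a nonzero polynomial in $\eta$. Hence there are $d_\nu=d+\eta_\nu d'\to d$ with $\operatorname{rank}L_{d_\nu}=N$. Write $T_\nu=T_{d_\nu}$ and $\kappa_\nu=\|T_\nu\|$.

The operators $L_{d_\nu}T_\nu$ are uniformly bounded projections of trace $N$. If a subsequence of $\{T_\nu\}$ converged, the corresponding projections would converge to a projection of trace $N$ with range in $\mathcal Sd$, which is impossible. Thus $\kappa_\nu\to\infty$. Pass to a subsequence for which $T_\nu/\kappa_\nu\to T\ne0$. Boundedness of the projections gives $(Tb)d=0$ for all $b$.

We next show that

$$Tb\ne0\quad\Longrightarrow\quad(Tb)d'\neq0.\tag{2.4}$$

If $(Tb)d'=0$, then $Tb\in\ker L_{d_\nu}$ for all $\nu$. So $Tb$ is orthogonal to $T_\nu b/\kappa_\nu$, and in the limit to itself. This proves (2.4).

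We claim that $(TJv)v\ne0$ for some $v$. Otherwise the bilinear map $(v,v')\mapsto(TJv)v'$ is alternating. Take $v$ with $TJv\neq0$. By (2.4), $(TJd')v=-(TJv)d'\ne0$, so $TJd'\ne0$. A second use of (2.4) gives $(TJd')d'\ne0$, a contradiction.

Fix $v$ as in the claim, put $M=TJv$, and choose $\ell$ in (2.3) with $\ell(d)=1$. For $\tau>0$, define $h_\nu>0$ by $h_\nu^{m-1}\kappa_\nu=\tau$. For large $\nu$, the inverse function theorem gives a point $x_0=h_\nu(d+o(1))$ with

$$x_0-\ell(x_0)^mv=h_\nu d_\nu.$$

Starting there with $B_0=J$, we have

$$s_0=-h_\nu d_\nu,\qquad x_1=h_\nu^m(1+o(1))v,\qquad F(x_1)=h_\nu^m(1+o(1))Jv.$$

By (2.1), $B_1\to J-\tau M$. Choose $\tau$ so that this limit is nonsingular. Then

$$h_\nu^{-m}x_2\to v-(J-\tau M)^{-1}Jv=-\tau(J-\tau M)^{-1}Mv\ne0.$$

Thus $|x_2|/|x_1|$ has a positive limit while $x_0\to0$, and (d) fails. Replacing $\tau$ by $\kappa_\nu^{1/2}$ gives $x_0\to0$ and $\|B_1\|\to\infty$. ∎

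Condition (a) involves neither $J$ nor the norm. It holds for Toeplitz and for Hankel matrices, with $\mathcal Ss=\mathbb R^n$. Indeed, if $w\perp\mathcal Ss$, then the product of $\sum w_iz^i$ with $\sum s_jz^{-j}$, respectively $\sum s_jz^j$, vanishes, so $w=0$. For $n\ge2$, condition (a) fails for circulant and for symmetric Toeplitz matrices, as one sees by comparing $s=e_1$ with $s=(1,\dots,1)^T$.

For sparse structures we always use the Frobenius norm. Let $\mathcal Z$ be the space of matrices with a given pattern, and let $P_{\mathcal Z}$ be the orthogonal projection onto it. Let $s^{[i]}$ be $s$ with the components outside the pattern of row $i$ set to zero. The choice $\mathcal A=\mathcal Z$ gives Schubert's method [3]. It adds

$$F_i(x_+)\,(s^{[i]})^T/|s^{[i]}|^2$$

to row $i$ if $s^{[i]}\neq0$, and otherwise leaves the row unchanged. Restricting $\mathcal A$ to the symmetric matrices with a symmetric pattern gives the sparse symmetric method. For these two methods the failure in Theorem 2.1 takes a stronger form.

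**PROPOSITION 2.2.** *Suppose that the pattern contains the diagonal and omits position $(1,2)$. Write $x=(u,t,\dots)$, and let $F$ be the gradient of $\frac12|x|^2-ut^m$, where $m\ge2$. With $B_0=F'(0)=I$, Schubert's method breaks down at step $1$ from points arbitrarily near $0$. If the pattern is symmetric, so does the sparse symmetric method.*

*Proof.* From $x_0=(u,t,0,\dots,0)$ we get $x_1=(t^m,mut^{m-1},0,\dots,0)$. The equation $F_1(x_1)=F_1(x_0)$ reads

$$u=2t^m-(mut^{m-1})^m.$$

For small $t\ne0$ it has a solution $u=2t^m(1+o(1))$. Then $F_1(x_1)\neq0$, and exactly the first two components of $s_0$ are nonzero.

Schubert's update makes the first row zero. In the symmetric case, the first two secant equations determine the entries $(1,1)$ and $(2,2)$, and the other secant equations hold if no further entry is changed. The first row is again zero. ∎

## 3. A smooth convex problem with no convergent infinite run

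For the diagonal pattern in the plane, the two sparse methods coincide. We call this the *diagonal method*, and write $x_k=(u_k,t_k)$ and $B_k=\operatorname{diag}(a_k,b_k)$.

**THEOREM 3.1.** *There are $\rho>0$ and a strongly convex $f\in C^\infty(\mathbb R^2)$ with the following properties. The map $F=\nabla f$ satisfies $F(0)=0$ and $F'(0)=I$, and the off-diagonal entries of $F'$ vanish to infinite order at $0$. For the diagonal method:*

(i) *No infinite run converges to $0$, whatever the point $x_0$ and the diagonal matrix $B_0$.*

(ii) *If $0<|t_0|<\rho$, and $B_0$ is $I$ or the diagonal part of $F'(x_0)$, then the run breaks down or $\{x_k\}$ is unbounded.*

(iii) *For each fixed diagonal $B_0$ with $|B_0-I|\le\frac14$, the conclusion of* (ii) *holds for almost every $x_0$ with $|t_0|<\rho$.*

Finite termination cannot be excluded for all initial data, since $B_0$ may be chosen to send the first step to the root.

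In the construction, $t$ serves as a clock: a doubly logarithmic function of $t_k$ advances by about one at each step. A tiny perturbation depending on $t$ can therefore feed a prescribed sequence of values into the equation for $u$. The next lemma, used again in §4, describes the response.

**LEMMA 3.2.** *Given inputs $\xi_k$, put $r_k=u_k-\xi_k$ and consider*

$$u_{k+1}=u_k-\frac{r_k}{a_k},\qquad a_{k+1}=\begin{cases}\dfrac{r_{k+1}-r_k}{u_{k+1}-u_k},&r_k\neq0,\\ a_k,&r_k=0.\end{cases}\tag{3.1}$$

*The following statements hold as long as the iteration is defined.*

(i) *If $\xi_j=\xi_{j+1}=0$, then $u_{j+2}=0$.*

(ii) *Suppose that $u_j\ne0$ and $\xi_j=\dots=\xi_{k-1}=0$, where $k\ge j+3$. Then $u_{j+2}=\dots=u_k=0$, $a_k=1$ and $u_{k+1}=\xi_k$. If $\xi_k=A\ne0$ and $\xi_{k+1}=A'$, then*

$$a_{k+1}=2-\frac{A'}A,\qquad\text{and}\qquad u_{k+2}=\frac{A^2}{2A-A'}\quad\text{if }A'\neq2A.$$

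*Proof.* In (i), if $u_j=0$, the next two steps vanish. Otherwise $a_{j+1}=1$, so $u_{j+2}=\xi_{j+1}=0$.

In (ii), $a_{j+1}=1$, and either branch of (3.1) gives $a_{j+2}=1$. The residuals $r_{j+2},\dots,r_{k-1}$ vanish, so $u_k=0$ and $a_k=1$. Thus $r_k=-A$, $u_{k+1}=A$ and $r_{k+1}=A-A'$. Substitution in (3.1) gives the formulas. ∎

*Proof of Theorem 3.1.* Choose a compactly supported $\chi\in C^\infty(\mathbb R)$ with $\chi(u)=u$ on $[-1,1]$. Choose $\beta\in C^\infty(\mathbb R)$ supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac13,\frac13]$. Set

$$\tau(t)=\log_2\ln(1/|t|)\quad(0<|t|<1),\qquad c_m=\tfrac{19}2m\quad(m\ge1).$$

With $\tau=\tau(t)$, define

$$\varphi_m(t)=A_m\Big[\beta(\tau-c_m-3)+\beta(\tau-c_m-7)+\Big(2-\frac{A_m}m\Big)\beta(\tau-c_m-8)\Big],$$

extended by zero to $\mathbb R$. Each $\varphi_m$ is smooth and vanishes near $0$. Given $\eta>0$, choose $A_m\in(0,1)$ so small that $\varphi_m$ and its derivatives through order $m+1$ are bounded by $\eta2^{-m}$. Then $\varphi=\sum\varphi_m$ is smooth and vanishes to infinite order at $0$.

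On the nine sets $|\tau(t)-c_m-j|\le\frac13$, $j=0,\dots,8$, the function $\varphi$ takes the respective values

$$0,\ 0,\ 0,\ A_m,\ 0,\ 0,\ 0,\ A_m,\ 2A_m-A_m^2/m.\tag{3.2}$$

Let

$$f(u,t)=\tfrac12u^2+\tfrac12t^2+\tfrac14t^4-\chi(u)\varphi(t).$$

For small $\eta$, its Hessian is everywhere at least $\frac12I$. Its gradient is

$$F_1=u-\chi'(u)\varphi(t),\qquad F_2=t+t^3-\chi(u)\varphi'(t)=:t\,(1+h(u,t)).$$

The assertions about $F'$ follow. Moreover, uniformly in $u\in\mathbb R$,

$$h=t^2(1+o(1)),\qquad\partial_th=2t(1+o(1))\qquad(t\to0).\tag{3.3}$$

Write $h_k=h(x_k)$. We first prove, for small $\rho$, that *a run breaks down or is unbounded whenever*

$$0<2|t_{K+1}|\le|t_K|<\rho\quad\text{for some }K.\tag{3.4}$$

Suppose that $0<2|t_k|\le|t_{k-1}|<\rho$, and put $\theta=t_k/t_{k-1}$. Since $b_k$ is the divided difference of $F_2$,

$$b_k-1-h_k=\frac{h_{k-1}-h_k}{1-\theta}=t_{k-1}^2(1+\theta+o(1)),\tag{3.5}$$

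where the error term is uniform as $\rho\to0$. Also $t_{k+1}=t_k(b_k-1-h_k)/b_k$. For sufficiently small $\rho<\frac12$, it follows that

$$\frac14\le\frac{t_{k+1}}{t_kt_{k-1}^2}\le2.\tag{3.6}$$

Hence (3.4) persists at later indices. In particular $t_k\ne0$, so the run cannot terminate.

Assume that it does not break down. By (3.6), $\ell_k=\ln(1/|t_k|)$ tends to infinity and satisfies $\ell_{k+1}=\ell_k+2\ell_{k-1}+O(1)$. It therefore grows at least geometrically. On the other hand,

$$\ell_{k+1}-2\ell_k=-(\ell_k-2\ell_{k-1})+O(1),$$

so $\ell_{k+1}-2\ell_k=O(k)$. Thus $\tau_k=\tau(t_k)$ satisfies $\tau_{k+1}-\tau_k\to1$.

For large $m$, let $i>K$ be the first index with $\tau_i\ge c_m$. Then $d=\tau_i-c_m$ lies in $[0,1+o(1)]$, and there are three cases.

- If $d\le\frac14$, then $\tau_i$ is within $\frac14$ of $c_m$.
- If $d\ge\frac34$, then $\tau_{i-1}$ is within $\frac14+o(1)$ of $c_m$.
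- Otherwise $\tau_{i+9}-c_{m+1}=d-\frac12+o(1)$, so $\tau_{i+9}$ is within $\frac14+o(1)$ of $c_{m+1}$.

Consequently, for infinitely many $m$, there is a $k$ such that $\varphi(t_k),\dots,\varphi(t_{k+8})$ are exactly the numbers (3.2).

For such $m$ and $k$, apply Lemma 3.2 with $\xi_j=\chi'(u_j)\varphi(t_j)$. The first three inputs vanish, so $u_{k+3}=0$. Hence $\xi_{k+3}=A_m$ and $u_{k+4}=A_m/a_{k+3}\neq0$. The next three inputs vanish, so $u_{k+7}=0$ and $u_{k+8}=\xi_{k+7}=A_m$. Since $A_m<1$, we have $\xi_{k+8}=2A_m-A_m^2/m$. The lemma now gives

$$u_{k+9}=m.$$

The run is therefore unbounded, which proves the claim.

To prove (ii) and (iii), note that $t_1=t_0(b_0-1-h_0)/b_0$. For small $\rho$, condition (3.4) holds with $K=0$ provided that

$$0<|t_0|<\rho,\qquad|b_0-1|\le\tfrac14,\qquad b_0\ne1+h_0.\tag{3.7}$$

In (ii), $b_0$ is $1$ or $1+h_0+t_0\partial_th(x_0)$, and (3.7) follows from (3.3). In (iii), the excluded points form a null set, because $\partial_th\ne0$ for $0<|t|<\rho$.

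To prove (i), suppose that an infinite run converges to $0$. If some $t_k=0$, then $t$ remains zero and Lemma 3.2(i) forces termination. Hence $t_k\ne0$, and for large $k$,

$$|t_{k+1}-t_k|=|t_k|(1+h_k)/|b_k|\ge|t_k|/|b_k|.$$

Splitting the difference at the point $(u_{k+1},t_k)$ gives

$$F_2(x_{k+1})-F_2(x_k)=(1+o(1))(t_{k+1}-t_k)+O(|\varphi'(t_k)|).$$

Since $\varphi'(t)=o(t)$, we obtain $|b_{k+1}-1|\le o(1)(1+|b_k|)$. Thus $\{b_k\}$ is bounded, and then $b_k\to1$. It follows that $t_{k+1}/t_k\to0$. So (3.4) holds and the run is unbounded, a contradiction. ∎

For Schubert's method the example carries over to a large class of patterns. The class includes every symmetric pattern with a full diagonal, other than the full pattern.

**COROLLARY 3.3.** *Suppose that the pattern contains the diagonal and omits positions $(1,2)$ and $(2,1)$. Write $x=(u,t,z)$ with $z\in\mathbb R^{n-2}$, and let $F$ be the gradient of $f(u,t)+\frac12|z|^2$. Start Schubert's method with $B_0=I$ or $B_0=P_{\mathcal Z}F'(x_0)$. Then, for almost every $x_0$ in a neighborhood of $0$, the run breaks down or is unbounded.*

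*Proof.* Both choices of $B_0$ are diagonal. The last $n-2$ rows never change, and $z_k=0$ for $k\ge1$. From step $1$ on, $(u_k,t_k)$ and the first two diagonal entries $a_k,b_k$ follow the planar method.

The point $(u_1,t_1)$ is the same as in the planar run from $(u_0,t_0)$. If $\hat b_1$ is the second slope in that run, then

$$b_1=b_0+\omega(\hat b_1-b_0),\qquad\omega=\frac{(t_1-t_0)^2}{(t_1-t_0)^2+|z_0'|^2},$$

where $z_0'$ is the part of $z_0$ in the pattern of row $2$.

For small $t_0\ne0$, condition (3.7) holds at step $1$ unless $b_1=1+h_1$. With $(u_0,t_0)$ fixed, this equation is affine in $\omega$, and by (3.5) it fails at $\omega=1$. It therefore holds for at most one value of $|z_0'|$, and that value is positive. The exceptional set is null by Fubini's theorem. ∎

## 4. A polynomial system with breakdown almost everywhere

The preceding example uses a flat function. For a polynomial map one might expect breakdown to be an algebraic coincidence, confined to a hypersurface. We show that it can instead be an algebraic identity. As in known counterexamples for other quasi-Newton methods, such as [10], part of the map is obtained by interpolation along a prescribed run. Here that run serves only to show that certain rational functions are not identically zero.

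**THEOREM 4.1.** *Let $n=43$, and let $\mathcal Z$ be the block diagonal pattern with one block of order $36$ and seven of order $1$, arranged as below. For each $\varepsilon\ge0$ there is a polynomial bijection $F:\mathbb R^n\to\mathbb R^n$ with*

$$F(0)=0,\qquad F'(0)=I,\qquad\det F'\equiv1,\qquad P_{\mathcal Z}F'\equiv I,$$

*such that Schubert's method with $B_0=I$ behaves as follows for almost every $x_0\in\mathbb R^n$.*

(i) *If $\varepsilon=0$, it breaks down at some step $k\le8$.*

(ii) *If $\varepsilon>0$, either it breaks down at some step $k\le8$, or the last coordinate of $x_9$ equals $1/\varepsilon$.*

Write

$$x=(t^{(0)},t^{(1)},t^{(2)},t^{(3)},X,u,v,w).$$

Here $X\in\mathbb R^{6\times6}$ is regarded as a vector of length $36$ and forms the large block. The other variables are scalars. Put

$$\theta_{i,k}=2i-1-k+2^{1-2i},\qquad0\le i\le3,\quad0\le k\le2i.$$

For each $i$ these numbers are distinct and nonzero. For $i=1,2,3$, choose a polynomial $q_i(t)$, divisible by $t^2$, with

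$$q_i(\theta_{i-1,k})=\theta_{i,k}-2^{-k},\qquad0\le k\le2i-2.$$

Let $e_0,\dots,e_5$ be the standard basis of $\mathbb R^6$, and let $\Lambda$ be a large number to be fixed in Lemma 4.2. Choose a polynomial map $g:\mathbb R\to\mathbb R^6$ with $g(0)=0$ and $g(\theta_{3,k})=\Lambda^ke_k$ for $0\le k\le5$. Set

$$\Phi=g(t^{(3)})g(t^{(3)})^T,\qquad\pi=t^{(3)}\det X,\qquad\psi=15uv-14u^3-64\varepsilon(v-u^2)^3,$$

and define

$$F(x)=x-\big(0,\ q_1(t^{(0)}),\ q_2(t^{(1)}),\ q_3(t^{(2)}),\ \Phi,\ \pi,\ \pi^2,\ \psi\big).\tag{4.1}$$

Each subtracted term vanishes to second order at $0$ and depends only on earlier blocks. Hence $F$ is a polynomial bijection with the four displayed properties.

Each scalar variable follows (3.1), with $a_0=1$ and with the subtracted term as input. The first five blocks evolve independently of $u,v,w$; we call them the *leading system*. A subscript $k$ denotes evaluation at $x_k$. The next lemma says that, after the start, $\pi$ is nonzero at exactly one step.

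**LEMMA 4.2.** *In every run, $\pi_k=0$ for $1\le k\le5$ and for $k\ge7$, whenever it is defined. If $\Lambda$ is large enough, then for almost every starting point the sixth iterate of the leading system is defined and $\pi_6\ne0$.*

*Proof.* We have $t^{(0)}_k=0$ for $k\ge1$. Induction on $i$ and Lemma 3.2(i) give

$$t^{(i)}_k=0\qquad(k\ge2i+1).\tag{4.2}$$

In particular, $\pi_k=0$ for $k\ge7$.

Let $D_k$ be the large block of $B_k$, and put $S_k=X_{k+1}-X_k$ and $R_k=X_k-\Phi_k$. From $D_kS_k=-R_k$ we get

$$X_{k+1}=\Phi_k-(D_k-I)S_k.$$

The block is unchanged if $S_k=0$. Otherwise

$$D_{k+1}=D_k+R_{k+1}\frac{\langle S_k,\cdot\,\rangle}{|S_k|^2}.\tag{4.3}$$

By induction, both $X_{k+1}$ and the range of $D_k-I$ lie in the span of $\Phi_0,\dots,\Phi_k$. Each $\Phi_j$ has rank at most one. Thus $\operatorname{rank}X_k\le k$ for $k\geq1$, and $\pi_1=\dots=\pi_5=0$.

We now exhibit one run with $\pi_6\ne0$. Start from $t_0^{(i)}=\theta_{i,0}$ and $X_0=0$. We claim that $t^{(i)}_k=\theta_{i,k}$ for $k\le2i$. This is clear for $i=0$. Given the claim for $i-1$, the choice of $q_i$ and (4.2) show successively, for $0\le k\le2i-1$, that the residual and the slope of $t^{(i)}$ both equal $2^{-k}$. Each of these steps is therefore $-1$, which proves the claim. From step $2i$ on, the slope is $1$.

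In this run $\Phi_j=\Lambda^{2j}e_je_j^T$ for $0\le j\le5$. These matrices form an orthogonal basis of the diagonal matrices. For $k\le5$, $D_k$ preserves that space and is the identity on its orthogonal complement. We take coordinates in this basis and let $\Lambda\to\infty$.

Let $C_j$ denote the Catalan numbers, so that $C_0=1$ and $C_{k+1}=\sum_{j=0}^kC_jC_{k-j}$. Put $C_{-1}=0$ and define

$$\zeta_k=\sum_{j<k}\frac{C_jC_{k-1-j}}{C_k}e_j,\qquad\bar R_k=\zeta_k-e_k,\qquad\bar D_k=I+\sum_{j<k}\frac{C_{j+1}}{C_j}\bar R_{j+1}e_j^T,$$

for $k\le6$ in the first formula and $k\le5$ in the others. We verify that

$$\bar D_k(\zeta_{k+1}-\zeta_k)=-\bar R_k\qquad(0\le k\le5).\tag{4.4}$$

For $-1\le j\le k$, put $d_j=C_{k-j}/C_{k+1}-C_{k-1-j}/C_k$; in particular $d_{-1}=0$. Coordinate $j$ of $\zeta_{k+1}-\zeta_k$ is $C_jd_j$. Coordinate $i\le k$ of the left side of (4.4) is thus

$$C_i\Big(d_i-d_{i-1}+\sum_{j=i}^{k-1}C_{j-i}d_j\Big).$$

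For $i=k$ this equals $C_k(d_k-d_{k-1})=1$. For $i<k$, the Catalan recurrence gives $\sum_{j=i}^kC_{j-i}d_j=d_{i-1}$, so the expression equals

$$C_i(d_i-C_{k-i}d_k)=-C_iC_{k-1-i}/C_k.$$

The coordinates $i>k$ vanish on both sides. This proves (4.4).

Each $\bar D_k$ is nonsingular. Indeed, for $k\ge1$ its range contains $\bar R_k$ by (4.4), while the range of $\bar D_k-\bar D_{k-1}$ is spanned by $\bar R_k$. So the range of $\bar D_k$ contains that of $\bar D_{k-1}$, and $\bar D_0=I$.

Suppose now that, in these coordinates, $X_k\to\zeta_k$ and $D_k\to\bar D_k$, as is true for $k=0$. Then $D_k$ is nonsingular for large $\Lambda$, and (4.4) gives $X_{k+1}\to\zeta_{k+1}$. The coordinates $S_k^j$ of $S_k$ are bounded and vanish for $j>k$, while $S_k^k\to C_k/C_{k+1}\ne0$. Hence

$$\frac{\langle S_k,\Phi_j\rangle}{|S_k|^2}=\frac{\Lambda^{4j}S_k^j}{\sum_{l\le k}\Lambda^{4l}(S_k^l)^2}\longrightarrow\frac{C_{k+1}}{C_k}\,\delta_{jk}.$$

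For $k\le4$, (4.3) then gives $D_{k+1}\to\bar D_{k+1}$. By induction $X_6\to\zeta_6$, all of whose coordinates are positive. Fix $\Lambda$ so large that $X_6$ is defined, $S_0,\dots,S_5\ne0$ and $\det X_6\ne0$. Since $t_6^{(3)}=\theta_{3,6}\ne0$, this run has $\pi_6\ne0$.

It remains to pass from one run to almost all runs. Treat the initial coordinates as indeterminates and compute six steps of the leading system. Use (4.3) for the large block, and the first branch of (3.1) for $t^{(i)}$ at steps $k\le2i$. The later steps of $t^{(i)}$ vanish in every run, by (4.2).

This computation produces rational functions. All its divisors, and also $\pi_6$, are defined and nonzero at the starting point just constructed. They are therefore defined and nonzero outside a proper algebraic set. Outside that set the actual iteration takes the same branches, and $\pi_6\ne0$. ∎

*Proof of Theorem 4.1.* After discarding a null set, we may assume that $\pi_0\ne0$ and $P:=\pi_6\ne0$. In particular, the run does not terminate by step $6$. There is nothing to prove if it breaks down before step $8$, so assume that it does not.

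We have $u_1=\pi_0\neq0$ and $v_1=\pi_0^2\ne0$. Lemma 4.2 and Lemma 3.2(ii), with $j=1$ and $k=6$, give

$$u_k=v_k=0\quad(3\le k\le6),\qquad(u_7,v_7)=(P,P^2),\qquad(u_8,v_8)=(\tfrac12P,\tfrac12P^2).$$

So the run does not terminate at step $7$ or $8$ either. The inputs for $w$ satisfy

$$\psi_1=\pi_0^3\ne0,\qquad\psi_3=\dots=\psi_6=0,\qquad\psi_7=P^3,\qquad\psi_8=2P^3-\varepsilon P^6.\tag{4.5}$$

We check that $w_3\ne0$ outside a null set. The value $\psi_0$ is a nonconstant polynomial in $(u_0,v_0)$, whereas $\psi_1$ does not depend on these variables. So we may assume that $\psi_0\ne\psi_1$, and also that $w_0\ne\psi_0$. With $r_k=w_k-\psi_k$ we then have $r_0\neq0$ and $r_1=\psi_0-\psi_1\neq0$. By (3.1),

$$w_2=\psi_1+\frac{r_1^2}{r_1-r_0},\qquad w_3=\frac{\psi_1r_2-\psi_2r_1}{r_2-r_1}.$$

The inputs do not depend on $w_0$, so $w_2$ is an injective function of $w_0$. Since $\psi_1\ne0$, at most one value of $w_2$ gives $w_3=0$. Fubini's theorem completes the check.

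Now apply Lemma 3.2(ii) to $w$, with $j=3$ and $k=7$. By (4.5), the last diagonal entry of $B_8$ is $\varepsilon P^3$. If $\varepsilon=0$, then $B_8$ is singular. If $\varepsilon>0$ and $B_8$ is nonsingular, then

$$w_9=\frac{P^6}{\varepsilon P^6}=\frac1\varepsilon.\qquad∎$$

The failure here is caused entirely by updating. Keeping $B_k=I$ solves (4.1) in at most six steps from every starting point. Since $P_{\mathcal Z}F'\equiv I$, this is also the iteration obtained from the projected choice of $y$ in [4, (3.13)]. Thus that choice cannot in general be replaced by the difference of function values, even for almost every starting point.

## 5. Relaxing the secant equation

If the structure fails the constant rank condition, one can enforce the secant equation by a penalty. For $q>0$, let

$$B_+=\operatorname*{argmin}_{M\in\mathcal A}\big\{\mu^2\|M-B\|^2+|Ms-y|^2\big\},\qquad\mu=|s|^{1+q}.\tag{5.1}$$

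Penalized secant equations are not new; see, for example, [6], [11]. Our concern is the admissible size of $\mu$.

We use two standard facts from [1], [2], in the form of [4, Thms. A2.1 and A3.1]. Under the standard hypothesis, suppose that $\|B_+-J\|\le\|B-J\|+\alpha\sigma^{p'}$ for $(x,B)$ near $(x_*,J)$, where $0<p'\le p$. Then (L) holds, except possibly for superlinearity. Superlinearity follows if also $|(B_k-J)s_k|/|s_k|\to0$.

**THEOREM 5.1.** (i) *Let $F$ satisfy the standard hypothesis with exponent $p$, and let $\mathcal A$ be any affine subspace containing $J$. If $0<q<p$, the method* (1.2), (5.1) *has property* (L).

(ii) *Let $q\ge p$, and let $\mathcal A$ be either sparse structure of Proposition* 2.2*. There is an $F$ satisfying the standard hypothesis with exponent $p$ and $J=I$ for which this method, with $B_0=I$, breaks down from points arbitrarily near $x_*$.*

*Proof.* Expand the quadratic in (5.1) about its minimizer and evaluate it at $J\in\mathcal A$. After dropping the nonnegative term $|(B_+-J)s|^2$, we obtain

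$$\|B_+-J\|^2+\|B_+-B\|^2+\frac{|B_+s-y|^2}{\mu^2}\le\|B-J\|^2+\frac{|y-Js|^2}{\mu^2}.\tag{5.2}$$

For $(x,B)$ near $(x_*,J)$ we have $|x_+-x_*|\le\frac12|x-x_*|$, and so $\sigma\le2|s|$. By (1.3), $|y-Js|/\mu\le2^q\gamma\sigma^{p-q}$. The first standard fact applies with $p'=p-q$.

Summing (5.2) along an infinite q-linearly convergent run shows that $B_{k+1}-B_k\to0$ and $|B_{k+1}s_k-y_k|=o(|s_k|)$. Together with (1.3), this gives $|(B_k-J)s_k|=o(|s_k|)$ and proves (i).

For (ii), write $x=(u,t,\dots)$ and take $F(x)=x-(3|t|^{1+p},0,\dots,0)$. Start from

$$x_0=\big((3+\lambda)t^{1+p},\,t,\,0,\dots,0\big),\qquad t>0,\quad1\le\lambda\le3.$$

Then $F(x_1)=(3t^{1+p},0,\dots,0)$, and (5.1) changes only the $(1,1)$ entry. Its new value is

$$1-\frac{3\lambda}{\lambda^2+\mu^2t^{-2-2p}}.$$

Since $|s_0|=t(1+o(1))$ and $q\ge p$, we have $0<\mu^2t^{-2-2p}<2$ for small $t$. The entry is thus negative at $\lambda=1$ and positive at $\lambda=3$. By continuity, $B_1$ is singular for some intermediate $\lambda$. ∎

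Two questions remain open. We do not know whether the sparse symmetric method can fail from almost every nearby point when the pattern is connected, for example tridiagonal. Nor do we know whether an analytic map can produce failure for almost every pair $(x_0,B_0)$ near $(x_*,J)$, as the smooth map of §3 does.
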